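# The cost of loop corrections for approximate inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mooij and Kappen observed that one cavity loop correction often squares the error of Belief Propagation. We show how much further any algorithm can go on the random models of their experiments. These are Ising models on random regular graphs with $N$ vertices and fixed degree $d\ge3$, with Gaussian fields and Gaussian or half-Gaussian couplings. We work in the regime $(d-1)\mathbb E\tanh|J|<1$, where known methods give marginals with error $N^{-k}$ in time $N^{O(k)}$. Under the randomised Exponential Time Hypothesis, we prove that every algorithm reaching this error on nine instances out of ten needs time $N^{\Omega(k/\log k)}$. Under the same hypothesis, error squaring therefore cannot be iterated at a fixed polynomial cost per step. We also exclude running time $g(k)N^{O(1)}$, unless W[1] has randomised fixed-parameter algorithms. Both bounds come from reductions of worst-case problems to typical sparse models. They hold for arbitrarily weak couplings, and also for the logarithm of the normalizing constant.

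## 1 Introduction

Belief Propagation (BP) is accurate on sparse random graphs with weak interactions, and its error can be reduced by spending more time. One can estimate correlations in cavity networks (Montanari and Rizzo, 2005; Mooij and Kappen, 2006; Ravanbakhsh et al., 2012), sum terms of a loop or cluster expansion (Chertkov and Chernyak, 2006; Midha et al., 2026), or explore a tree of self-avoiding walks (Weitz, 2006; Ihler, 2007).

Mooij and Kappen (2006) report a particularly good rate of exchange between time and accuracy. At fixed degree, their correction multiplies the running time by about $N$. In experiments on random regular graphs it roughly squares the error, whether it is applied to BP, Mean Field or TreeEP. If some correction always did this, then $j$ nested corrections would turn an error $N^{-c}$ into $N^{-c2^j}$ in time $N^{O(j)}$. For the recursion of Montanari and Rizzo, heuristic arguments and experiments suggest the much larger error $N^{-(j+1)}$ (Rizzo et al., 2007). That leaves open whether a better correction exists.

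In this article we give a lower bound that applies to all algorithms, on the same random models, provided that $(d-1)\mathbb E\tanh|J|<1$. Let $\gamma(k)$ be the infimum of the exponents $\gamma$ for which error $N^{-k}$ can be reached in time $O(N^\gamma)$ with probability $9/10$. Then, for large $k$,

$$c\,\frac{k}{\log k}\;\le\;\gamma(k)\;\le\;Ck .$$

The upper bound follows from Weitz's method. The lower bound is our main result. It assumes the randomised Exponential Time Hypothesis (rETH): for some $s>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$. It implies that time $N^{O(j)}$ can raise the mean BP error at most to the power $O(j\log j)$. A second reduction, from the clique problem, does not involve rETH and shows that the task is W[1]-hard under randomised reductions, with $k$ as the parameter.

Earlier hardness results for spin systems concern worst-case graphs outside the uniqueness regime (Sly and Sun, 2012; Galanis et al., 2020), or exact computation on dense random models (Gamarnik and Kızıldağ, 2019). Here the graph is sparse and random, correlations decay, and an inverse polynomial error is allowed. Our reduction leaves the random model almost unchanged and encodes the hard problem in the choice of a moment. Decay of correlations is what makes the encoding work, because it suppresses the terms that violate constraints.

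Section 2 develops the reduction and compares it with earlier ones. Section 3 derives the lower bounds, and Section 4 discusses their scope. A graph-theoretic lemma is proved in the appendix.

## 2 Theory

### 2.1 Graphical models on random regular graphs

Fix $d\ge3$ and computable numbers $\sigma_\theta,\sigma_J>0$. Let $G$ be a uniformly random $d$-regular graph on $N$ vertices. For $x\in\{\pm1\}^N$, put

$$P(x)=\frac1Z\exp\Big(\sum_i\theta_ix_i+\sum_{ij\in E(G)}J_{ij}x_ix_j\Big).$$

All parameters are independent. The fields have law $\mathcal N(0,\sigma_\theta^2)$. The couplings have law $\mathcal N(0,\sigma_J^2)$ (mixed case) or the law of its absolute value (attractive case). We write $\langle\cdot\rangle$ for expectation under $P$, and $M_i=\langle x_i\rangle$. Throughout, we assume

$$(d-1)\tau<1,\qquad \tau:=\mathbb E\tanh|J_{ij}|. \tag{1}$$

In the parameterization of Mooij and Kappen, Jensen's inequality gives (1) for $\beta\le0.78$ with mixed couplings and $d=3$, and for $\beta\le1.25$ with attractive couplings and any $d$. Their field strength $\Theta>0$ is arbitrary.

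**Definition 2.1.** An algorithm has *order $k$* if, for all large even $N$, it estimates all the $M_i$ within $N^{-k}$ with probability at least $9/10$. The probability is over the model and the algorithm's coins. *Order $k$ for $\ln Z$* is defined in the same way.

Algorithms receive the parameters to $N$ binary places, and time bounds are enforced by a clock. Our reductions amplify rounding errors only polynomially, so $2N$ digits of working precision suffice. We suppress rounding from now on.

Logarithms written $\log$ have base two. Constants $c,C,C_1,\dots$ are positive and depend only on the ensemble. Parameters such as $k$ are fixed as $N\to\infty$, and in the proofs $O(\cdot)$ and $o(\cdot)$ may depend on them. "With high probability" means with probability $1-o(1)$.

Put $R_0=\lfloor\frac1{10}\log_dN\rfloor$. Call a vertex *good* if its ball of radius $R_0$ induces a tree. With high probability:

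* **(G1)** All adjacency eigenvalues but one have modulus at most $0.95d$.
* **(G2)** All but $N^{1/2}$ vertices are good.

Property (G1) follows from the bound $2\sqrt{d-1}+o(1)$ of Friedman (2008). For (G2), exposing a ball in the configuration model closes a cycle with probability $O(d^{2R_0}/N)$, and Markov's inequality applies.

On a tree, a child with total field $h$ sends its parent the field $u(J,h)=\tanh^{-1}(\tanh J\tanh h)$. This satisfies $|u|\le|J|$ and $|\partial u/\partial h|\le\tanh|J|$. Consider a tree of self-avoiding paths from a vertex $a$ of $G$. Changing the fields at depth $R$ arbitrarily, even to $\pm\infty$, changes the field at the root by at most

$$\Delta_a(R):=2\sum_{a=i_0,\dots,i_R}|J_{i_{R-1}i_R}|\prod_{j=1}^{R-1}\tanh|J_{i_{j-1}i_j}|,$$

where the sum is over self-avoiding paths in $G$. For every $G$,

$$\mathbb E\,\Delta_a(R)\le C\big((d-1)\tau\big)^R. \tag{2}$$

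We record two standard consequences.

**Lemma 2.1.** *(a) For every $k\ge1$, some deterministic algorithm has order $k$ and runs in time $O(N^{Ck})$.*

*(b) With high probability, every BP fixed point has mean error $\frac1N\sum_i|M_i^{\rm BP}-M_i|\le N^{-c}$.*

**Proof.** In a binary pairwise model, $M_i$ equals the root magnetization of the tree of self-avoiding walks from $i$, in which the leaves that close a cycle are suitably clamped (Weitz, 2006; Ihler, 2007, Theorem 2). Cutting this tree at depth $R$ causes an error of at most $\Delta_i(R)$. For $R=\lceil Ck\log N\rceil$, (2) gives $\sum_i\mathbb E\Delta_i(R)\le N^{-k-1}$. This proves (a).

At a good vertex, both $M_i$ and $M_i^{\rm BP}$ lie in the range of root magnetizations obtained by varying the fields at depth $R_0$. They therefore differ by at most $\Delta_i(R_0)$. Now (b) follows from (2), (G2) and Markov's inequality. ∎

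### 2.2 Constraint networks

The worst-case problems will be presented in the following form.

**Definition 2.2.** A *constraint network* of size $n=2^b$ is a graph whose *nodes* have degree two or three. Each node has a set of *labels* in $\{0,1\}^b$. Each edge, called a *link*, has at most $n$ *allowed pairs* of labels for its ends.

A *selection* chooses one allowed pair on every link. A node is *faulty* if its links do not all give it the same label. A *solution* is a selection without faulty nodes.

A set $U$ of nodes *generates* the network if the nodes can be ordered, starting with $U$, so that the following holds. For each node outside $U$, any labels of its earlier neighbours are compatible with at most one label of that node.

The *$\Lambda$-subdivision* replaces every link by a path of $\Lambda$ links. The labels of the new nodes are the allowed pairs of the replaced link. For each such pair $(\sigma,\sigma')$, each link on the path allows the pair that gives $(\sigma,\sigma')$ to a new end, and $\sigma$ or $\sigma'$, as appropriate, to an old end. Subdivision preserves the number of solutions.

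**Lemma 2.2.** *Let $U$ generate a network, and let $\Phi$ be a set of nodes of a subdivision. Given the labels on $U\setminus\Phi$, at most $n^{3|\Phi|}$ selections have $\Phi$ as their set of faulty nodes.*

**Proof.** For each faulty node, record the labels it receives from its links. For a faulty new node, also record the label that its path gives to the later of the two old ends. This makes at most three labels per faulty node.

We recover the labels received by the old nodes, in order. Consider a node that is neither faulty nor in $U$. If a path from an earlier neighbour contains a faulty new node, the label was recorded. Otherwise each such path carries a single allowed pair whose earlier end is known, and these determine the label.

Finally, cut each path at its faulty new nodes. Each piece carries a single pair. This pair is known from a recorded label or, if the path was not cut, from its two ends. ∎

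### 2.3 Obtaining moments from approximate marginals

Let $p\in\mathbb R^\nu$, with $\nu=N+dN/2$, be the vector of fields and couplings. For $a\in\mathbb R^\nu$, write $H_a=\sum_i a_ix_i+\sum_{ij\in E(G)}a_{ij}x_ix_j$. A *local function* is a function $F=a_0+H_a$, and its *norm* is $|a_0|+\|a\|_1$.

**Lemma 2.3.** *Suppose an algorithm has order $k\ge24K$, for the marginals or for $\ln Z$. For large even $N$, there is a set of models of probability at least $0.54$ on which the following holds. For any local functions $F_1,\dots,F_K$ of norm at most $N$, one can compute $\langle F_1\cdots F_K\rangle$ with error $O(1/N)$ and failure probability $e^{-\Omega(N)}$. This takes $O(N^2)$ calls to the algorithm and further time $O(N^C)$.*

The functions $F_1,\dots,F_K$ may depend on the model.

**Proof.** Let $\rho=N^{-6}$ and let $g$ be uniform on $[-1,1]^\nu$. Shifting a Gaussian or half-Gaussian law by $\delta$ changes it by $O(|\delta|)$ in total variation. So the algorithm fails at $p+\rho g$ with probability at most $0.1+o(1)$. By Markov's inequality, with probability at least $0.54$ over $(G,p)$, its conditional failure probability is at most $0.22$. Fix such a model.

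*Step 1: all nearby marginals.* Let $\|p^*-p\|_\infty\le N^{-8}$. For $t\in[1,1+N^{-2}]$, the laws of $p^*+t\rho g$ and $p+\rho g$ differ by $O(\nu N^{-2})=o(1)$. Draw one $g$ and run the algorithm at $T=13(6K+1)$ equally spaced values of $t$ in this interval. By Markov's inequality, with probability at least $0.52$, at least $0.54T$ answers are within $N^{-k}$ of the truth.

With $\langle\cdot\rangle_*$ denoting expectation at $p^*$, we have

$$M_i(p^*+t\rho g)=\frac{\langle x_ie^{t\rho H_g}\rangle_*}{\langle e^{t\rho H_g}\rangle_*}.$$

On the complex disc $|t|\le2N^4$ the exponent is $o(1)$, so this function is analytic and bounded by 2. Its Taylor polynomial of degree $6K$ thus approximates it within $N^{-24K}$ on $[0,2]$.

Find any polynomial of degree at most $6K$ that is within $2N^{-24K}$ of at least $0.54T$ answers. This takes one linear program of bounded dimension for each subset of the answers. The Taylor polynomial qualifies, and any two qualifying polynomials are within $4N^{-24K}$ of each other at $0.08T\ge6K+1$ points. These points have spacing $\Omega(N^{-2})$, so Lagrange extrapolation to $t=0$ multiplies the discrepancy by $O(N^{12K})$.

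We obtain $M_i(p^*)$ with error $O(N^{-12K})$. Taking the median of $N$ repetitions reduces the failure probability to $e^{-\Omega(N)}$.

*Step 2: ratios of normalizing constants.* Let $\|p^*-p\|_\infty\le N^{-9}$. Increasing $\theta_j$ by $\delta=N^{-9}$ changes $M_i$ into

$$\frac{M_i+\langle x_ix_j\rangle_*\tanh\delta}{1+M_j\tanh\delta}.$$

Hence Step 1 gives $\langle x_ix_j\rangle_*$ with error $O(N^{9-12K})$.

Increasing the coefficient of a monomial $y$ by $\delta'$ multiplies $Z$ by $\cosh\delta'+\langle y\rangle_*\sinh\delta'$. Let $F=a_0+H_a$ have norm at most 1, and let $0\le t\le N^{-9}$. Changing one parameter at a time, we obtain

$$\langle e^{tF}\rangle=e^{ta_0}\,Z(p+ta)/Z(p)$$

with error $O(N^{1-12K})$.

If the algorithm estimates $\ln Z$ instead, Step 1 gives these ratios directly. Indeed, $\ln Z(p^*+t\rho g)-\ln Z(p^*)$ is also analytic and bounded by 2 on the disc.

*Step 3: moments.* On $[0,N^{-9}]$, the function $\langle e^{tF}\rangle$ is within $O(N^{-18K})$ of its Taylor polynomial of degree $2K$. Interpolation at $2K+1$ equally spaced points gives $\langle F^K\rangle$ with error $O(N^{9K}N^{1-12K})$. Now use

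$$F_1\cdots F_K=\frac1{2^KK!}\sum_{\epsilon\in\{\pm1\}^K}\epsilon_1\cdots\epsilon_K\Big(\sum_j\epsilon_jF_j\Big)^K .$$

Each inner sum has norm at most $KN$, so the final error is $O(N^{1-2K})=O(1/N)$. ∎

### 2.4 Finding an isolated subgraph

A random regular graph has no small dense subgraphs. It does contain any small graph of maximum degree three whose cycles have been stretched sufficiently.

**Lemma 2.4.** *There are $c_0,C_0>0$ with the following property. Let $G$ satisfy (G1) and (G2). Let $S$ have maximum degree at most three and at most $N^{c_0}$ vertices. Suppose that $S$ is obtained from a forest by adding internally disjoint paths of length at least $C_0\log N$ between its vertices. Put $R=\lfloor c_0\log N\rfloor$.*

*Then a randomised polynomial-time algorithm finds, with high probability, a copy of $S$ in $G$ that is isolated in the following sense. The subgraph induced by the vertices within distance $R$ of $S$, with the edges of $S$ removed, is a forest with exactly one vertex of $S$ in each component.*

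The proof is in the appendix.

### 2.5 Using decay of correlations to suppress faults

We now come to the central construction. Allowed pairs on different links are regarded as distinct.

**Theorem 2.5.** *There are integers $A,\Lambda$, depending only on the ensemble, with the following property. Fix integers $K,D\ge1$. Given a constraint network of size $n$ with $K$ links, draw a random model with $N=n^{AD}$ variables. With high probability, in time $O(N^C)$, one can compute a local function $O_e$ of norm at most $N/n$ for each allowed pair $e$ of the $\Lambda$-subdivision, such that*

$$\mu(s):=\Big\langle\prod_{e\in s}O_e\Big\rangle$$

*satisfies, for every selection $s$ of the subdivision,*

$$\begin{aligned}|\mu(s)-1|&\le 1/n&&\text{if $s$ is a solution},\\ |\mu(s)|&\le n^{-Df}&&\text{if $s$ has $f\ge1$ faulty nodes}.\end{aligned}\tag{3}$$

**Proof.** We will choose a large integer $B$, then a large integer $A$, and then put $\Lambda=\lceil C_0A/B\rceil$. Let $\ell=BDb$, where $n=2^b$. The constants $c_1,C_1,C_2,C_3$ below do not depend on $A$, $B$, $D$ or $K$.

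*Step 1: cores and wires.* For each node of the subdivision and each of its labels, create a rooted tree, called a *core*. At a new node, the core is a single vertex. At an old node, the root has one child for each incident link, and each child is the top of a complete binary tree with $n$ leaves.

For each allowed pair $e$, join the two cores that it names by a path of $2\ell+1$ edges, called a *wire*. The ends of a wire are its *ports*. At an old node, the port is a leaf of the binary tree belonging to that link, and different wires use different leaves. A core at a new node meets exactly two wires, whose ports we regard as distinct.

The resulting graph $S$ consists of the old cores and of paths of length $\Lambda(2\ell+1)\ge C_0\log N$. It has maximum degree at most three and, for large $n$, at most $n^3$ vertices. For $A\ge3/c_0$, Lemma 2.4 gives an isolated copy in $G$. This copy is independent of the fields and couplings.

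*Step 2: the surroundings.* Condition on the spins $\xi$ at distance $R$ from $S$. Summing out the attached trees leaves an Ising model on $S$, with the original couplings and with fields $h_a^\xi$. Let $h_a$ be these fields when all spins of $\xi$ equal $+1$. They can be computed by the tree recursion.

Choose $c_1$ so that $((d-1)\tau)^R=O(N^{-3c_1})$. For $A\ge3/c_1$, (2) and Markov's inequality give, with high probability,

$$\sum_{a\in S}\max_\xi|h_a^\xi-h_a|\le N^{-c_1}. \tag{4}$$

To control unusually large or small parameters, put

$$Y_a=\exp\Big(1+|\theta_a|+\sum_{j\in\partial a}\big(|J_{aj}|+\max\{0,-\ln|J_{aj}|\}\big)\Big),$$

where $\partial a$ is the neighbourhood of $a$ in $G$. Note that $|h_a|\le\ln Y_a$. In a product of distinct $Y_a$, each coupling occurs at most twice, and $\mathbb E|J|^{-1/2}<\infty$. Hence a path $\Gamma$ with at most $j$ vertices satisfies $\mathbb E\prod_{a\in\Gamma}Y_a^{1/4}\le C^j$. For a suitable $C_1$, it follows that

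$$\prod_{a\in\Gamma}Y_a\le2^{C_1j} \tag{5}$$

except with probability $2^{-4j}$. By a union bound, we may assume (5) for all paths starting at a root and staying in its core, with $j=b+2$, and for all wires, with $j=2\ell+2$.

*Step 3: wires are weak.* Sum out the inner vertices of a wire $e$ with ports $a,a'$, using the fields $h$. This gives a factor

$$W_e(x_a,x_{a'})=\exp\big(\omega_e+\alpha_ax_a+\alpha_{a'}x_{a'}+J_ex_ax_{a'}\big).$$

Here $\alpha_a+J_ex_{a'}$ is the field sent along the wire to $a$ when $a'$ is clamped. So $|\alpha_a|$ is at most the modulus of the first coupling of the wire. Also, $|J_e|$ is at most the modulus of the last coupling times the product of $\tanh|J|$ over the others. Since $\tau<1/2$, we get $\mathbb E|J_e|\le Cn^{-2BD}$. For $B\ge4$, with high probability,

$$|J_e|\le n^{-BD}\quad\text{for all wires.} \tag{6}$$

*Step 4: functions at the ports.* Give each core the Ising distribution with its own couplings, the fields $h$, and the additional fields $\alpha$ at its ports. Let $Q$ be the product of these distributions.

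Consider a core with root $o$ at a node $v$. Write $\mathbb E_Qx_o=\tanh\tilde h$ and $y=x_o-\tanh\tilde h$. Then

$$\mathbb E_Qy^2=\operatorname{sech}^2\tilde h,\qquad \mathbb E_Qy^3=-2\tanh\tilde h\,\operatorname{sech}^2\tilde h .$$

The field $\tilde h$ is $\theta_o$ plus a quantity independent of $\theta_o$. So with high probability $|\tilde h|\ge n^{-4}$ in all cores. Also $|\tilde h|\le\ln Y_o$. By (5), both moments have modulus at least $n^{-C}$.

For a port $a$, we have $\mathbb E_Q[x_a\mid x_o]=\mathbb E_Qx_a+\rho_ay$, where $\rho_a$ is a product of slopes along the path from $o$ to $a$. Consider a step to a child $l$, with coupling $J$ and with total field $\tilde h_l$ from its own subtree. Its slope has modulus

$$\tfrac12\big|\tanh(\tilde h_l+J)-\tanh(\tilde h_l-J)\big|\ge|J|e^{-2(|\tilde h_l|+|J|)}\ge Y_l^{-3}.$$

Thus $|\rho_a|\ge n^{-C}$, by (5).

Define $\phi_a=(x_a-\mathbb E_Qx_a)/\rho_a$. Fix a first link at $v$. For ports belonging to that link, divide $\phi_a$ in addition by $\mathbb E_Qy^{\deg v}$. Ports of different links are conditionally independent given the root. Therefore

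$$|\phi_a|\le n^{C_2},\qquad \mathbb E_Q\phi_a=0,\qquad \mathbb E_Q\prod_a\phi_a=1, \tag{7}$$

where the product contains one port for each link at $v$, all in the same core.

*Step 5: functions on the middle edges.* We would like to use $\phi_a\phi_{a'}$ for the wire $e$, but this is not a local function. We reproduce its effect on the middle edge $ij$ of the wire.

If a function $O(x_i,x_j)$ is inserted before the wire is summed out, the result is the $2\times2$ matrix

$$L\,\big[e^{J_{ij}x_ix_j}O(x_i,x_j)\big]\,L',$$

where $L$ and $L'$ are the transfer matrices of the two halves. They are products of edge matrices $[e^{Jxx'}]$ and diagonal field matrices, so they are invertible. Define $O_e$ by requiring the result to be $W_e(x_a,x_{a'})\phi_a(x_a)\phi_{a'}(x_{a'})$.

The inverse of an edge matrix has absolute row and column sums $1/(2|\sinh J|)\le1/|J|$. Together with (5), this gives

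$$\max|O_e|\le n^{2C_2}\prod_{l\in\text{wire }e}Y_l^6\le n^{C_3BD}. \tag{8}$$

A function of the two spins of an edge is local, with norm at most four times its maximum modulus. For large $A$, this norm is at most $N/n$.

*Step 6: expansion around $Q$.* Fix $\xi$ and a selection $s$. Call the wires of $s$ and their ports *active*. After summing out all wire interiors,

$$\Big\langle\prod_{e\in s}O_e\,\Big|\,\xi\Big\rangle=\frac X{X_0},\qquad X=\mathbb E_Q\Big[\prod_{\text{cores }T}(1+r_T)\prod_{e\notin s}(1+r_e)\prod_{e\in s}(\phi_a\phi_{a'}+r_e)\Big].$$

Here $X_0$ is the corresponding expression with no active wires. The remainders account for the differences $h^\xi-h$ and the couplings $J_e$. Each $r_T$ depends only on its core, and each $r_e$ only on its two ports. By (4) and (6)–(8), they are all bounded in modulus by

$$\eta=C\big(n^{2C_2-BD}+n^{C_3BD}N^{-c_1}\big).$$

Choose $B$ and then $A$, independently of $D$ and $K$, so that for large $n$

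$$\varepsilon:=\eta\,n^{12C_2+3}\le n^{-2D-2}.$$

There are at most $n^3$ cores and wires, so $X_0=1+O(\varepsilon)$.

Expand $X$ according to the set $I$ of cores and wires that contribute their remainder. Call a core *touched* if it belongs to $I$ or meets a wire in $I$. At most $2|I|$ cores are touched. Every untouched core contributes a separate factor, namely the expectation of the product of $\phi_a$ over its active ports.

At a node that is not faulty, these separate factors equal 1, by (7). A faulty node has degree at most three, so one of its cores has exactly one active port. Unless that core is touched, the term vanishes, again by (7).

Thus a nonzero term has $f\le2|I|$. Each touched core and each faulty node has at most three active ports. So the term has modulus at most

$$\eta^{|I|}\,n^{3C_2(2|I|+f)}\le(\eta n^{12C_2})^{|I|}.$$

The terms with $|I|=j$ therefore contribute at most $\varepsilon^j$ in total. If $f=0$, then $X=1+O(\varepsilon)$. If $f\ge1$, then $|X|\le2\varepsilon^{f/2}\le2n^{-(D+1)f}$. These bounds are uniform in $\xi$, and averaging over $\xi$ gives (3). ∎

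### 2.6 Differences with earlier reductions

Lemma 2.3 adapts known ideas. Correction along random lines goes back to Lipton (1991). Aaronson and Arkhipov (2011) and Gamarnik and Kızıldağ (2019) interpolate through small perturbations of Gaussian inputs, and Bouland et al. (2021) decode in the presence of both noise and outliers. Those reductions use polynomials whose degree grows with the instance, so they need exact answers or exponentially small errors. Bounded degree is used in fine-grained reductions for exact counting (Ball et al., 2017; Boix-Adserà et al., 2019).

The new ingredient is Theorem 2.5. A solution of the network corresponds to a subgraph with about $K\log N$ edges, and differentiating in all of their couplings would require superpolynomial precision. Inverting the wires lets us use only $O(K)$ insertions. The price is that faulty selections also contribute, and the next section shows how to dispose of them.

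## 3 Lower bounds

Suppose that an algorithm has order $k\ge24\Lambda K$ and runs in time $O(N^\gamma)$. Given signs $\chi_e=\pm1$, put $F_\lambda=\sum_e\chi_eO_e$, where the sum is over the allowed pairs of a link $\lambda$ of the subdivision. These local functions have norm at most $N$, and

$$\Sigma(\chi):=\Big\langle\prod_\lambda F_\lambda\Big\rangle=\sum_s\mu(s)\prod_{e\in s}\chi_e . \tag{9}$$

With probability at least $0.53$, the conclusions of Lemma 2.3 and Theorem 2.5 both hold. We can then evaluate (9) for polynomially many choices of $\chi$, each with error $O(1/N)$ and in time $O(N^{\gamma+C})$. A decision based on these values can be amplified by majority vote over independent models.

Below we use that, for large $n$, there are at most $n^f$ sets of $f$ nodes.

### 3.1 Cliques

**Theorem 3.1.** *Assume (1). Suppose that an algorithm has order $k$, for the marginals or for $\ln Z$, and runs in time $O(N^\gamma)$ with $\gamma\ge1$. Let $q\ge3$ satisfy $Cq^3\le k$. Then a bounded-error algorithm detects $q$-cliques in arbitrary $m$-vertex graphs in time $O(m^{C\gamma})$.*

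**Proof.** Take $q$ cycles, each with $q(q-1)$ nodes. The labels are the vertices of the input graph, and the links of the cycles require equal labels. Divide each cycle into $q$ consecutive stretches of $q-1$ nodes.

For each $t\le q$ and each two cycles, add a link between their $t$-th stretches that requires adjacent labels. Use every node once. The result is a cubic network with $K\le2q^3$ links, and we may take $m^2\le n<2m^2$. Its number $\kappa$ of solutions is the number of ordered $q$-cliques. Any set containing one node of each cycle generates it.

In the subdivision, let the $t$-th *layer* consist of the $t$-th stretches and the subdivided links within and between them. The $q$ layers are disjoint. Fix a set of $f\ge1$ faulty nodes.

* If $f<q$, some layer has no faulty node, so its labels form an ordered clique. Apply Lemma 2.2 with $U$ in that layer. There are at most $\kappa n^{3f}$ selections with this fault set.
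* If $f\ge q$, Lemma 2.2 gives at most $n^{q+3f}\le n^{4f}$ selections.

Take $D=6$ and all signs equal to $+1$. By (3),

$$|\Sigma(\chi)-\kappa|\le\frac\kappa n+\sum_{f\ge1}n^f\big(\kappa n^{3f}+n^{4f}\big)n^{-6f}=O\Big(\frac{\kappa+1}n\Big).$$

So comparing $\Sigma(\chi)$ with $1/2$ decides whether $\kappa>0$. Since $N=n^{6A}$, the time is $O(m^{C\gamma})$. ∎

The reduction is uniform in $q$, and its implicit constants have computable bounds. Suppose that a single algorithm attains order $k$, for all $k$ and all even $N\ge g(k)$, in time $g(k)N^{O(1)}$ with $g$ computable. Then the clique problem has a randomised fixed-parameter algorithm. Since this problem is W[1]-complete (Downey and Fellows, 1995), so does every problem in W[1].

### 3.2 Satisfiability

Repeating the constraints in $q$ layers wastes precision. For a nearly optimal exponent, we instead cancel the selections with few faults, using the signs in (9) and the parity checks of a Reed–Solomon code. The network below follows the routing method of Marx (2010) and Curticapean et al. (2024). Codes were used to create gaps in parameterized problems by Lin (2021).

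**Theorem 3.2.** *Assume (1). Suppose that an algorithm has order $k\ge2$, for the marginals or for $\ln Z$, and runs in time $O(N^\gamma)$ with $\gamma\ge1$. Consider formulas with $m$ variables, at most three literals per clause and at most three occurrences per variable. Their satisfiability can be decided with bounded error in time*

$$O\Big(2^{Cm\sqrt{\gamma\log k/k}}\Big).$$

*In particular, rETH implies $\gamma\ge ck/\log k$.*

**Proof.** Let $w$ be the largest power of two with $72\Lambda w\log w\le k$, so that $w\ge ck/\log k$. We may assume $w\ge\max\{2,\gamma\}$, since otherwise exhaustive search meets the bound.

*The network.* Take a butterfly with $w$ inputs and $w$ outputs. It has levels $0,\dots,\log w$ and a unique forward path from each input to each output. Distribute the variables evenly over the inputs, and send each clause to an independent uniform output. Regard each occurrence of a variable as a *packet* that travels from the variable's input to the clause's output.

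A node at level $i$ is reached from $2^i$ inputs, and it reaches a fraction $2^{-i}$ of the outputs. Its expected number of packets is thus at most $3\lceil m/w\rceil$, and the variance is $O(m)$. With high probability, every node carries at most $4m/w$ packets.

Split each inner node into two linked nodes, one with its two incoming links and one with its two outgoing links. All degrees are now two or three, and there are $K\le3w\log w$ links. Hence $k\ge24\Lambda K$.

A label of an input is an assignment to its variables. A label of any other node assigns truth values to its packets. At an output, we keep only the labels that satisfy its clauses. A link allows the pairs that agree on the packets crossing it.

We may take $n=2^b$ with $b=\lceil8m/w\rceil$. The solutions correspond to the satisfying assignments, and the $w$ inputs generate the network. By Lemma 2.2, at most $n^{w+4f}$ selections of the subdivision have $f$ faulty nodes.

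*Cancelling selections with few faults.* Put

$$t=\lceil\sqrt{w\gamma}\,\rceil,\qquad D=\lceil2w/t\rceil+5 .$$

Identify $\{0,1\}^b$ with the field $\mathbb F_n$. At each node of the subdivision, subtract the label given by its first link from the label given by each other link. Collect these differences in a vector $z(s)$. It vanishes exactly when $s$ is a solution, and it has at most $2f$ nonzero entries. It is also additive over links: $z(s)=\sum_{e\in s}z_e$ for fixed vectors $z_e$.

Let $V$ be a Vandermonde matrix over $\mathbb F_n$ with $t$ rows and one column for each entry of $z$. For large $n$, we can choose it so that any $t$ columns are independent. Then $Vz(s)=0$ implies that $s$ is a solution or that $f>t/2$.

View $Vz_e$ as a string of $bt$ bits. For $y\in\{0,1\}^{bt}$, put $\chi^y_e=(-1)^{y\cdot Vz_e}$. Averaging (9) over $y$ gives

$$n^{-t}\sum_y\Sigma(\chi^y)=\sum_{s:\,Vz(s)=0}\mu(s). \tag{10}$$

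If $f>t/2$, then $w\le(D-5)f$. By (3), the faulty selections contribute to (10) at most

$$\sum_{f>t/2}n^{w+4f-Df}\le\sum_{f\ge1}n^{-f}=O(1/n)$$

in modulus. Each solution contributes at least $1-1/n$. So comparing (10) with $1/2$ decides satisfiability.

*Running time.* We have $D\le8\sqrt{w/\gamma}$ and $N=n^{AD}$. The total time is

$$O\big(n^tN^{\gamma+C}\big)=O\big(n^{C'\sqrt{w\gamma}}\big)=O\big(2^{8C'm\sqrt{\gamma/w}}\big),$$

which gives the stated bound.

By the sparsification lemma (Impagliazzo et al., 2001), rETH implies an exponential lower bound for 3-SAT with linearly many clauses. Replacing each variable by a cycle of implications transfers this bound to the formulas in the theorem. Hence $\gamma\log k/k$ is bounded below by a positive constant. ∎

### 3.3 Consequences for loop corrections

Let $E_{\rm BP}$ be the largest mean error of a BP fixed point, as in Lemma 2.1.

**Corollary 3.3.** *Assume (1) and rETH, and let $\alpha$ be sufficiently large. Suppose that an algorithm runs in time $O(N^\gamma)$ and, for all large even $N$, has mean error at most $E_{\rm BP}^{\,\alpha}$ with probability at least $0.95$. Then $\gamma\ge c\alpha/\log\alpha$.*

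**Proof.** The maximum error is at most $N$ times the mean error. By Lemma 2.1(b), the algorithm has order $\lfloor c'\alpha\rfloor-1$ for some constant $c'>0$. Apply Theorem 3.2. ∎

Consider any hierarchy whose $j$-th level runs in time $N^{O(j)}$, such as $j$ nested cavity corrections with polynomially many iterations each. Under these assumptions, it raises the BP error at most to the power $O(j\log j)$. This holds however the cavity distributions are parameterized, estimated or made consistent. Squaring the BP error $j$ times requires time $N^{\Omega(2^j/j)}$.

## 4 Discussion and conclusion

We have shown that accurate inference on typical, weakly coupled, sparse models can be used to solve worst-case instances of the clique and satisfiability problems. Under rETH, the exponent of the running time must grow almost linearly with the exponent of the accuracy. Thus the linear rate predicted by Rizzo et al. (2007), and attained up to a constant by Weitz's method, is optimal up to a logarithmic factor in the regime (1).

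The lower bounds use only properties (G1) and (G2) of the graph. They therefore hold for any efficiently samplable family of regular graphs with these properties, including deterministic families of expanders with sufficiently large girth.

Several questions remain. The factor $\log k$ comes from the depth of the routing network, and we do not know which of the two bounds on $\gamma(k)$ is closer to the truth. Our constants are large, so the results do not determine the cost of a single correction, and they do not conflict with the observed squaring by one step. The proof needs decay of correlations, so it does not cover strong couplings. Finally, Lemma 2.3 uses continuous disorder, and couplings $\pm J$ would require a different argument.

## Appendix: Proof of Lemma 2.4

*Mixing.* Rapid mixing of non-backtracking walks on expanders is known (Alon et al., 2007). We include a short proof of the form that we need.

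Let $\mathcal B$ be the transition matrix of the non-backtracking walk on the $dN$ directed edges. It is doubly stochastic. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto functions of the head and of the tail of an edge. Put

$$W=\Pi-\frac{1-\Pi}{d-1},\qquad W'=\Pi'-\frac{1-\Pi'}{d-1}.$$

Then $\mathcal B$ is $W$ composed with edge reversal, so $\mathcal B^2=WW'$.

Let $f$ be a unit vector with mean zero. By (G1), $\|\Pi\Pi'f\|\le0.95$. If $\|f-\Pi'f\|\ge0.05$, then $\|W'f\|^2\le1-\frac34(0.05)^2$. Otherwise $\|\Pi W'f\|\le0.975$, and so $\|WW'f\|^2\le\frac14+\frac34(0.975)^2$. In both cases $\|\mathcal B^2f\|^2\le0.999$. Hence there is $T\le C\log N$ such that

$$\mathcal B^j(e,e')=\frac{1+O(N^{-2})}{dN}\qquad\text{for all }e,e'\text{ and all }j\ge T. \tag{11}$$

Choose $C_0$ so that $C_0\log N\ge3T+10$.

*The random map.* Enlarge the forest by the first and last edge of each long path. Map each tree into $G$ by an independent uniform locally injective homomorphism. To do so, map a root to a uniform vertex, and recursively map children to distinct random neighbours other than the image of the parent. Complete each long path by a uniform non-backtracking walk with the prescribed length, first edge and last edge. Such walks exist by (11), and they can be sampled by dynamic programming.

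Fix $a,a'\in S$. From each long path, delete $T$ consecutive inner vertices, avoiding $a$, $a'$ and the enlarged forest. What remains is a forest $S^\circ$. The law of the map on $S^\circ$ differs from the uniform law on locally injective homomorphisms by one factor for each long path. That factor is a ratio of two entries of the form (11). So the two laws agree up to a factor $1+o(1)$.

This gives three estimates.

1. The image of $a$ fails to be good with probability $O(N^{-1/2})$.
2. If $a$ and $a'$ lie in different components of $S^\circ$, their images are within distance $2R+1$ with probability $O(d^{2R}/N)$.
3. If they lie in the same component at distance greater than $R_0$, and the image of $a$ is good, this probability is $O(d^{2R}2^{-R_0})$.

For the third estimate, note that under the uniform law the path from $a$ to $a'$ is a non-backtracking random walk. After $R_0$ steps from a good vertex, it is uniform on $d(d-1)^{R_0-1}$ directed edges. Further steps cannot increase the largest probability, because $\mathcal B$ is doubly stochastic.

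Choose $c_0$ so small that $2R+1\le R_0$ and that a union bound over the at most $N^{2c_0}$ pairs succeeds. Then, with high probability, all images are good, and any two vertices whose images are within distance $2R+1$ are joined in $S$ by a path of length at most $R_0$. The image of this path is a non-backtracking walk inside a ball that is a tree. It is therefore the unique path in that ball between the two images. In particular, the map is injective.

*Isolation.* Grow a breadth-first forest from the image of $S$ to depth $R$. Suppose that an edge between its vertices belongs neither to this forest nor to $S$. Joining both ends of the edge to their roots gives a non-backtracking walk between vertices of $S$. This walk has length between 1 and $2R+1$ and uses no edge of $S$. But the unique such walk lies in $S$, a contradiction. ∎
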